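\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}

\title{Plug-in and fitted distribution estimators of sample maximum\\ in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the joint distribution of the componentwise maximum of $m\ge2$ future observations at $d$ sites from $n\ge 2m$ past ones, all independent and identically distributed. The loss is the Wasserstein distance for the average error per site, each site being measured on the scale $[0,1]$. For a general $d$-variate law this loss requires a sample size exponential in $d$.

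Let $S$ be the number of sites whose maxima occur at the same time as that of a randomly chosen site. For every underlying distribution and every integer $s\ge1$, the $m$th power of the empirical distribution function is shown to have risk at most $8(m/n)^{1/(2s+1)}+2\PP(S>s)$. Under the sole condition $\E S\le s$, it attains the minimax risk of the least favorable dimension up to an absolute constant, and consistency uniformly in $d$ is possible if and only if $s=o(\ln(n/m))$. The condition involves only the bivariate margins. For continuous margins it implies $d\le sm$, and on the standardized scale the empirical distribution of block maxima then needs a number of blocks exponential in $d/s$.

For the fitting approach, we prove that max-infinitely divisible copulas whose Spearman correlation matrices have bounded average row sum are approximately determined by their margins of bounded dimension, uniformly in $d$. As $d\to\infty$, the extreme value copulas with such a bound (any fixed bound of at least $2$) can be estimated uniformly consistently from $N$ observations if and only if $N/\ln d\to\infty$. No parametric model, graph or spatial geometry is assumed.
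\end{abstract}

\section{Introduction}

A flood authority or an insurer is exposed at many sites at once. Its loss over a forecast period depends on the whole map of maximal levels, and so on their joint distribution. The number of sites is often much larger than the number of past periods on record.

For a single site, \citet{moriyama2021} compared two estimators of the sample maximum distribution (SMD) $F^m$. One fits an extreme value distribution and is called PE. The other raises a nonparametric estimator of $F$ to the power $m$ and is called NE. The error of NE is of order $(m/n)^{1/2}$, and by \citet{novak2009} no estimator is consistent for all $F$ unless $m=o(n)$. Mixtures of the two are studied in \citet{moriyama2022}. The first of these papers also mentions a third estimator, the nonparametric distribution estimator applied to block maxima, which we call BE. It expects BE and NE to have errors of the same order, and leaves their comparison open. We study the three approaches for $d$ sites.

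Let $X_1,\dots,X_{n+m}$ be independent vectors in $[0,1]^d$ with distribution function $F$. Throughout, $m\ge2$ and
$$k:=n/m\ge2.$$
The componentwise maximum $M=X_{n+1}\vee\dots\vee X_{n+m}$ has distribution function $F^m$. Laws are identified with their distribution functions. Put $\|x\|:=d^{-1}\sum_j|x_j|$ and
$$W(G,G'):=\inf_{Y\sim G,\;Y'\sim G'}\E\|Y-Y'\|=\sup_f\Big(\int f\,{\rm d}G-\int f\,{\rm d}G'\Big),$$
where $f$ ranges over the functions with $|f(x)-f(y)|\le\|x-y\|$. A small loss means that a simulated map of maxima can be coupled with a true one so that they nearly agree at most sites.

\begin{remark}
Real-valued data are brought to $[0,1]^d$ by nondecreasing maps $g_j$, one for each site. Such maps commute with maxima. The choice $g_j=\ind\{\,\cdot>x_j\}$ records which design levels are exceeded, and we then call $F$ \emph{binary}. For continuous margins $F_j$, the choice $g_j=F_j^m$ makes every $M_j$ uniform, and we then call $F$ \emph{standardized}. NE can be computed without knowing the $g_j$.
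\end{remark}

The quantity that replaces the dimension is the following. Among $X_1,\dots,X_m$, the \emph{cell} of the $i$th observation is
$$\Gamma_i:=\{j:\ X_{ij}>X_{lj}\ \text{for all } l\le m,\ l\ne i\}.$$
Let $S$ be the size of the cell containing a uniformly chosen site, with $S=0$ if the maximum at that site is tied. Then
\begin{equation}\label{eq:S}
\PP(S>s)=\frac md\,\E\big[|\Gamma_1|\ind\{|\Gamma_1|>s\}\big],\qquad
\E S=\frac md\,\E|\Gamma_1|^2=\frac1d\sum_{i,j}p_{ij},
\end{equation}
where $p_{ij}$ is the probability that sites $i$ and $j$ lie in one cell. These are the concurrence probabilities of \citet{dombry2018}. The maps $g_j$ can only shrink cells.

Without structure, the rate of estimation in Wasserstein distance from $N$ observations is $N^{-1/d}$ for $d\ge3$ (\citealt{dudley1969}; \citealt{weed2019}). Work on high-dimensional extremes has therefore looked for sparse structure, as reviewed by \citet{engelke2021}. \citet{goix2015,goix2017} estimated the tail dependence function and the groups of jointly extreme sites, with bounds that grow with $d$. \citet{engelke2022} recovered extremal trees with a logarithmic dependence on $d$. \citet{song2019} treated the vector of expected maxima. We know of no earlier result that estimates the whole joint law of a high-dimensional maximum under a bound on pairwise dependence alone.

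Our proofs do not try to recover the dependence structure, which the sample may be far too small to reveal (see Remark 2). They exchange one observation at a time, as in Lindeberg's method, and insert it one site at a time after adding a little noise. What remains at each site is a smoothed empirical measure. It is controlled by a $\chi^2$ bound, a device used for Gaussian smoothing by \citet{goldfeld2020}. The distance $W$ is a version of Ornstein's $\bar d$, and Theorem 3 is close in spirit to his finitely determined property (\citealt{ornstein1974}), though it involves neither stationarity nor entropy.

Section 2 treats NE and Section 3 treats PE. Section 4 compares them with each other and with BE. Section 5 discusses what remains open, and all proofs are in the Appendices.

\section{Plug-in estimation of SMD}

Let $\widehat F$ be the empirical distribution function of $X_1,\dots,X_n$. NE is $\widehat F^m$, the law of the maximum of $m$ draws from the sample with replacement. Smoothing $\widehat F$ by a kernel supported on $[-1,1]^d$ with bandwidth $h$ moves every coordinate of this maximum by at most $h$. The bounds below therefore hold for the kernel version with $h$ added.

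\begin{theorem}
For every $d$, every $F$ and every integer $s\ge1$,
$$\E\,W(\widehat F^m,F^m)\le 8k^{-1/(2s+1)}+2\PP(S>s).$$
If $F$ is binary, the first term can be replaced by $7k^{-1/(s+1)}$.
\end{theorem}

\begin{remark}
Let $2\le d\le2m$. Suppose that an observation is the indicator of a uniformly chosen pair of sites with probability $d/(2m)$, and zero otherwise. On average the sample contains $kd/2$ events, spread over $d(d-1)/2$ pairs. If $k=o(d)$, almost every future event strikes a pair that has never been seen. Yet $S\le2$, so the risk of NE is at most $7k^{-1/3}$. The same bound holds for arbitrary unknown weights on the pairs.
\end{remark}

For a class of distributions, let
$$\mathcal R:=\sup_d\ \inf_{\widehat G}\ \sup_F\ \E\,W(\widehat G,F^m),$$
where $\widehat G$ is any estimator based on $X_1,\dots,X_n$ and $F$ ranges over the $d$-variate members of the class. The next theorem shows that the dependence on $S$ in Theorem 1 belongs to the problem.

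\begin{theorem}
{\rm (i)} Let $s\ge1$ and $t:=\max\{1,s^{-1}\ln k\}$. For the class $\E S\le s$,
$$\frac1{3000}\,\frac{1+\ln t}{t}\le\mathcal R\le 9\,\frac{1+\ln t}{t}.$$
{\rm (ii)} Let $s\ge1$ be an integer. For the class of binary $F$ with $S\le s$ almost surely,
$$\frac{k^{-1/s}}{220\,s}\le\mathcal R\le7k^{-1/(s+1)}.$$
NE satisfies both upper bounds.
\end{theorem}

Part (i) immediately gives a high-dimensional form of Novak's condition.

\begin{corol}
Let $m$ and $s\ge1$ depend on $n$. Estimation of SMD that is consistent uniformly over all $d$ and all $F$ with $\E S\le s$ is possible if and only if $s=o(\ln(n/m))$. NE achieves it without knowledge of $s$.
\end{corol}

The bound of Theorem 1 can also be evaluated from the data. Take $N=\lfloor k\rfloor$ disjoint blocks of $m$ observations. Let $\widehat\pi(s)$ be the fraction of sites lying in cells of size greater than $s$, averaged over the blocks.

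\begin{corol}
For every $d$, every $F$ and $0<\alpha<1$, with probability at least $1-\alpha$,
$$W(\widehat F^m,F^m)\le\inf_{s=1,2,\dots}\big\{8k^{-1/(2s+1)}+2\widehat\pi(s)\big\}+\frac5{\sqrt{\alpha N}}.$$
\end{corol}

\section{Fitted estimation of SMD}

A copula $C$ is max-infinitely divisible (max-id) if $C^a$ is a distribution function for every $a>0$. This class contains the extreme value copulas, which satisfy $C(x_1^a,\dots,x_d^a)=C(x)^a$. With $\varrho_{ij}$ the Spearman correlations of $C$, put
$$\bar\varrho(C):=\frac1d\sum_{i,j}\varrho_{ij}=\frac{12}d\,\mathbb V\Big[\sum_jY_j\Big],\qquad Y\sim C.$$
For two distribution functions on $[0,1]^d$, let $\delta_r(G,G')$ be the supremum of $|G(x)-G'(x)|$ over the points $x$ with at most $r$ coordinates less than $1$. It compares the margins of dimension at most $r$. Put $\delta:=\sum_{r\ge1}2^{-r}\delta_r$.

The Fisher--Tippett--Gnedenko theory describes a fixed number of sites. The following theorem carries such information over to all sites jointly.

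\begin{theorem}
Fix $s\ge1$. Let $G_n$ and $G_n'$ be laws on $[0,1]^{d_n}$, with $d_n$ arbitrary. Suppose that each of the two sequences consists either of
\begin{enumerate}
\item[{\rm (a)}] max-id copulas with $\bar\varrho\le s$, or of
\item[{\rm (b)}] SMDs of standardized distributions with $\E S\le s$ and $m\to\infty$.
\end{enumerate}
If $\delta_r(G_n,G_n')\to0$ for every fixed $r$, then $W(G_n,G_n')\to0$.
\end{theorem}

With $G_n$ of type (b) and $G_n'$ an extreme value copula, this is a limit theorem for maxima in growing dimension. With both of type (a), it shows that fitting low-dimensional margins is enough.

Let $Z_1,\dots,Z_N$ be independent and identically distributed with continuous margins and copula $D$. They may be block maxima. Let $\widehat C$ be the empirical distribution function of their componentwise ranks divided by $N$, and choose
$$\eta\ge\sqrt{\ln(2dN)/N}.$$
PE is an extreme value copula $\widetilde C$ that minimizes
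$$\delta(\widehat C,\widetilde C)+\eta\,\bar\varrho(\widetilde C)$$
to within $\eta$. It can be chosen measurably from a countable dense set.

\begin{theorem}
Fix $s\ge1$ and let $d$ depend on $N$.

{\rm (i)} If $\eta\to0$, then $\E\,W(\widetilde C,C)\to0$ uniformly over the extreme value copulas $C$ with $\bar\varrho(C)\le s$ and the copulas $D$ with $\delta(D,C)\le\eta$. In particular, $N/\ln(2d)\to\infty$ suffices when $D=C$.

{\rm (ii)} If $s\ge2$, $d\to\infty$ and $N=O(\ln d)$, then the minimax risk over these $C$ is bounded away from zero, even if $D=C$ and the margins are known.
\end{theorem}

\begin{remark}
If $F$ has an extreme value copula $C$, then $C$ is the copula of $F^m$ for every $m$, and we may take $N=n$. Theorem 4 then covers the dependence structure of maxima over periods far longer than the record. It says nothing about extrapolating the margins. If the $Z_i$ are maxima of blocks of size $m$, attaching their empirical margins to $\widetilde C$ adds only $O(N^{-1/2})$ to the risk on the standardized scale, by the Dvoretzky--Kiefer--Wolfowitz inequality at each site.
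\end{remark}

\section{Comparative study on the SMD estimators}

BE is the empirical law of $\lfloor k\rfloor$ disjoint block maxima, or of fewer than $n$ sliding ones. The following obstruction holds for each $F$, and not only in the worst case.

\begin{theorem}
Let $F$ be standardized with $\E S\le s$. Every law $G$ supported on at most $N$ points satisfies
$$W(G,F^m)\ge\frac1{16}-\frac N8\exp\Big(-\frac d{900\,s}\Big).$$
\end{theorem}

For example, let $d=m=\lfloor\sqrt n\rfloor$ and let $\E S$ be bounded. The risk of NE tends to zero, while the loss of BE is at least $1/16-o(1)$ for every sample. Smoothing BE with a bandwidth tending to zero on this scale does not help. The equivalence of orders expected for one site thus fails in high dimensions. NE gains by recombining events from different periods.

To compare NE with PE, let $F$ have continuous margins and an extreme value copula with Kendall correlations $\tau_{ij}$. Then $p_{ij}=\tau_{ij}+(1-\tau_{ij})/m$ (\citealt{dombry2018}), and so
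$$\E S\le\frac1d\sum_{i,j}\tau_{ij}+\frac dm.$$
If the first term is bounded, NE is consistent whenever $k\to\infty$ and $d=o(m\ln k)$.

NE does need a restriction of this kind. Its support has at most $\binom{n+m-1}m\le\{e(k+1)\}^m$ points. For independent standardized sites, Hoeffding's inequality gives $\PP(\|M-z\|\le1/8)\le e^{-d/32}$ for every $z$. Hence NE is inconsistent there when $d/(m\ln k)\to\infty$. PE uses max-stability to reach much larger $d$. Table 1 collects the conditions.

\begin{table}[h]
\caption{Conditions for consistency with $s$ fixed and $d\to\infty$}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & Assumption & Sample size \\ \hline
NE & $\E S\le s$ & $n/m\to\infty$ suffices \\
BE (disjoint blocks) & $\E S\le s$, standardized & $n/m\ge\frac14e^{d/(900s)}$ is needed \\
PE (copula, $N=n$) & extreme value copula, $\bar\varrho\le s$ & $n/\ln d\to\infty$ suffices \\ \hline
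\end{tabular}
\end{center}
\end{table}

\section{Conclusion and Discussion}

The risk of NE is controlled by the number of sites that one observation dominates. When this number has bounded mean, NE is consistent under the same condition $m=o(n)$ as for a single site, and its worst-case risk is optimal up to a constant. For continuous margins the $m$ cells partition the sites, so $\E S\ge d/m$, and this regime has $d=O(m)$. Beyond it, max-stability with bounded $\bar\varrho$ allows the copula to be estimated at a logarithmic cost in $d$.

Some questions are not settled here. For almost surely bounded cells we locate the optimal exponent only between $1/(s+1)$ and $1/s$ for binary data, and between $1/(2s+1)$ and $1/s$ in general. For PE the order $\ln d$ is optimal, but the factor that the proof puts in front of it is doubly exponential in a power of $s$ divided by the target accuracy. We also give no efficient algorithm for PE, whereas NE is simulated by resampling. The constants are not optimized, and serially dependent observations are not treated.

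\section*{Appendices: on inserting one observation into a maximum}

\emph{Rounding to $L$ levels} means applying $x\mapsto\min(\lfloor Lx\rfloor,L-1)/L$ to each coordinate. It commutes with maxima and can only shrink cells. It lowers each coordinate by an amount in $[0,1/L]$, so rounding two laws changes their distance $W$ by at most $1/L$.

Let $\A\subset[0,1]$ have $L$ elements, and let $0<\epsilon\le1$. Put
$$\kappa(a,b):=(1-\epsilon)\ind\{a=b\}+\frac\epsilon L,\qquad B:=\frac L\epsilon,\qquad Q_y:=\bigotimes_{j=1}^d\kappa(y_j,\cdot),\qquad Kf(y):=\int f\,{\rm d}Q_y.$$
Thus $Q_y$ replaces each coordinate of $y\in\A^d$ by a uniform letter with probability $\epsilon$. Below, $f$ is always $1$-Lipschitz for $\|\cdot\|$, so that $|Kf-f|\le\epsilon$.

Fix $y$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ for the inner product and norms of $L^p(Q_y)$. For $u\in\A^d$ put
$$\Gamma(u,y):=\{j:u_j>y_j\},\qquad R_{j,u}(z):=\prod_{i\in\Gamma(u,y),\ i<j}\frac{\kappa(u_i,z_i)}{\kappa(y_i,z_i)}.$$

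\begin{lemma}
There are functions $h_{j,a}$ with $|h_{j,a}|\le1$, depending on $f$ and $y$ but not on $u$, such that
\begin{equation}\label{eq:insert}
\phi_{f,y}(u):=Kf(y\vee u)-Kf(y)=\frac1d\sum_j\sum_{a>y_j}\ind\{u_j=a\}\langle h_{j,a},R_{j,u}\rangle.
\end{equation}
Moreover $\|R_{j,u}\|_1=1$, and
\begin{equation}\label{eq:inner}
\langle R_{j,u},R_{j,v}\rangle=\prod_{i\in\Gamma(u,y)\cap\Gamma(v,y),\ i<j}\ \sum_{b\in\A}\frac{\kappa(u_i,b)\kappa(v_i,b)}{\kappa(y_i,b)},
\end{equation}
where each factor lies in $[0,B]$.
\end{lemma}

\noindent\textbf{Proof of Lemma 1}

Let $y^{(j)}$ agree with $y\vee u$ in the first $j$ coordinates and with $y$ in the others. Then $R_{j,u}$ is the density of $Q_{y^{(j-1)}}$ with respect to $Q_y$. If $u_j\le y_j$, then $y^{(j)}=y^{(j-1)}$. If $u_j=a>y_j$, then
$$Kf(y^{(j)})-Kf(y^{(j-1)})=(1-\epsilon)\int\{f(z^{j\to a})-f(z^{j\to y_j})\}\,Q_{y^{(j-1)}}({\rm d}z),$$
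where $z^{j\to a}$ is $z$ with its $j$th coordinate set to $a$. Take $h_{j,a}(z)=d(1-\epsilon)\{f(z^{j\to a})-f(z^{j\to y_j})\}$ and sum over $j$. This gives \eqref{eq:insert}.

The coordinates are independent under $Q_y$, and each factor of $R_{j,u}$ has mean one. This gives \eqref{eq:inner}. The bound on its factors follows from $1/B\le\kappa\le1$. \hfill$\square$

\section*{Appendices: Proofs}

\noindent\textbf{Proof of Theorem 1}

First suppose that the law $P$ of $X_1$ is carried by $\A^d$.

\emph{Step 1: drawing without replacement.} Draw $m$ indices from $\{1,\dots,n\}$ with replacement, and complete the set of distinct ones at random to an $m$-set. This $m$-set is uniform, and the expected number of added indices is at most $m(m-1)/(2n)$. Given the $m$-set and this number, the added indices form a uniform subset of it. The maximum at a site changes only if its unique holder is an added index. Hence NE is within distance $1/(2k)$ of the law of the maximum of $m$ draws without replacement.

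\emph{Step 2: exchanging observations.} Let $I_1,\dots,I_m$ be drawn without replacement, and let $X_1',\dots,X_m'$ be fresh observations. Let $\nu_l$ be the conditional law, given $X_1,\dots,X_n$, of
$$X_{I_1}\vee\dots\vee X_{I_l}\vee X'_{l+1}\vee\dots\vee X_m'.$$
Then $\nu_0=F^m$, $\nu_m$ is the law from Step 1, and
$$W(\nu_m,\nu_0)\le2\epsilon+\sum_{l=0}^{m-1}\sup_f\,(\nu_{l+1}-\nu_l)Kf.$$
Fix $l$. Let $Y$ be the displayed maximum with $X'_{l+1}$ omitted. Let $P_l$ be the empirical law of the $n-l$ observations whose indices are not among $I_1,\dots,I_l$. Then
$$(\nu_{l+1}-\nu_l)Kf=\E\big[(P_l-P)\phi_{f,Y}\mid X_1,\dots,X_n\big].$$
The expected supremum is therefore at most $\E\sup_f(P_l-P)\phi_{f,Y}$. Unconditionally, $Y$ is the maximum of $m-1$ independent observations and is independent of the sample forming $P_l$. In particular, if $U\sim P$ is independent of $Y$, then $\Gamma(U,Y)$ is distributed as $\Gamma_1$, and $\PP(U_j>Y_j)\le1/m$.

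\emph{Step 3: large and small cells.} Split $\phi_{f,Y}(u)$ according to whether $|\Gamma(u,Y)|>s$. By Lemma 1, $|\phi_{f,y}(u)|\le|\Gamma(u,y)|/d$. By \eqref{eq:S}, the large cells thus contribute at most $2\PP(S>s)/m$ in expectation.

By \eqref{eq:insert}, the small cells contribute, uniformly in $f$, at most
$$\frac1d\sum_j\sum_{a>Y_j}\Big\|\int\ind\{u_j=a,\ |\Gamma(u,Y)|\le s\}\,R_{j,u}\,(P_l-P)({\rm d}u)\Big\|_2.$$
Given $Y$, each integral is a centered average of $n-l$ independent vectors in $L^2(Q_Y)$. On the indicated event $j\in\Gamma(u,Y)$, so \eqref{eq:inner} gives $\|R_{j,u}\|_2^2\le B^{s-1}$. By Jensen's inequality and the Cauchy--Schwarz inequality in $a$, the expectation of the display is at most
$$\frac1d\sum_j\sum_{a\in\A}\Big\{\frac{B^{s-1}\PP(U_j=a>Y_j)}{n-l}\Big\}^{1/2}\le\Big\{\frac{LB^{s-1}}{m(n-m)}\Big\}^{1/2}.$$
Summing over $l$ and using $n-m\ge n/2$, we obtain
\begin{equation}\label{eq:main}
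\E\,W(\widehat F^m,F^m)\le\frac1{2k}+2\epsilon+\Big\{\frac{2L(L/\epsilon)^{s-1}}k\Big\}^{1/2}+2\PP(S>s).
\end{equation}

\emph{Step 4: choice of $L$ and $\epsilon$.} For general $F$, put $x=k^{1/(2s+1)}$, round to $L=\lfloor x\rfloor\ge x/2$ levels and take $\epsilon=1/L$. The rounding error $1/L$ and the first three terms of \eqref{eq:main} add up to at most $(1/2+6+\sqrt2)/x\le8/x$.

For binary $F$, put $x=k^{1/(s+1)}$. The claim is trivial if $x<2$. Otherwise take $\A=\{0,1\}$ and $\epsilon=2/x$. The first three terms add up to at most $(1/2+4+2)/x\le7/x$. \hfill$\square$

\vspace{\baselineskip}
\noindent\textbf{Proof of Theorem 2}

\emph{Upper bounds.} Part (ii) is contained in Theorem 1. In (i) put $\psi=(1+\ln t)/t$. As $W\le1$, we may assume $\psi\le1/3$. Then $\ln k=st$ and $r:=\lfloor s/(3\psi)\rfloor\ge1$. Theorem 1 with $r$ in place of $s$, together with Markov's inequality, bounds the risk by
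$$8k^{-1/(3r)}+\frac{2s}{r+1}\le\frac8{et}+6\psi\le9\psi.$$

\emph{A family of distributions.} Arrange $d=rq$ sites in $r$ groups of size $q$. A word in $\{1,\dots,q\}^r$ selects one site in each group, and we identify it with the indicator vector of these sites. Let $H=\lceil2k\rceil$, and suppose that there are $2H$ words, any two of which differ in at least $b$ letters. Arrange them in $H$ pairs, and let $\omega\in\{0,1\}^H$ select one word from each pair. Under $F_\omega$, an observation equals each selected word with probability $1/(mH)$ and is zero otherwise. The cell of a zero observation is empty. Hence $S\le r$, and $\E S\le r^2/d=r/q$ by \eqref{eq:S}.

Each selected word has mass at least $(1-1/m)^{m-1}/H\ge1/(eH)$ under $F_\omega^m$. A point in the support of $F^m_{\omega'}$ is zero, or a word selected by $\omega'$, or a vector with at least $r+b$ ones. It is therefore at distance at least $b/d$ from each of the $H$ words not selected by $\omega'$. So
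$$W(F^m_\omega,F^m_{\omega'})\ge\frac b{edH}\,\#\{i:\omega_i\ne\omega_i'\}.$$

Give $\omega$ the uniform prior, and let $\omega'$ be a conditionally independent draw from the posterior. On average at most $k$ pairs are represented in the sample, and on the other pairs the posterior is uniform. Hence $\E\#\{i:\omega_i\ne\omega_i'\}\ge(H-k)/2\ge H/4$. By the triangle inequality, every estimator has Bayes risk at least
\begin{equation}\label{eq:lower}
\tfrac12\,\E\,W(F^m_\omega,F^m_{\omega'})\ge\frac b{8erq}.
\end{equation}

\emph{Lower bound in} (ii). Take $r=s$, $b=1$ and $q=\lceil(5k)^{1/s}\rceil\le10k^{1/s}$. Then $q^s\ge5k\ge2H$, and \eqref{eq:lower} gives the claim.

\emph{Lower bound in} (i). Take $q=\lceil64/\psi\rceil$, $r=\lceil16\ln k/\ln q\rceil$ and $b=r/2$. Since $q\ge64$, at most $2^rq^{r/2}\le q^{3r/4}$ words differ from a given word in fewer than $b$ letters. A greedy choice therefore yields at least $q^{r/4}\ge k^4\ge2H$ words as required. Also $q\ge\sqrt{et}$, so $\ln q\ge(1+\ln t)/2$. With $\ln k\le st$ this gives $r\le32s/\psi+1\le sq$, and hence $\E S\le s$. Finally $q\le65/\psi$, so \eqref{eq:lower} is at least $\psi/(1040e)\ge\psi/3000$. \hfill$\square$

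\vspace{\baselineskip}
\noindent\textbf{Proof of Corollary 2}

Let $T=W(\widehat F^m,F^m)$, and let $T_i$ be its value when $X_i$ is replaced by zero. Given the sample, draw $m$ indices with replacement and a uniform site. Let $c_i$ be the probability that $i$ is drawn and that $X_i$ strictly exceeds, at that site, every drawn observation with another index. Then $|T-T_i|\le c_i$, $c_i\le1/k$ and $\sum_ic_i\le1$. The Efron--Stein inequality (\citealt{boucheron2013}, Theorem 3.1) gives
$$\mathbb V[T]\le\E\sum_i(T-T_i)^2\le1/k.$$

Choosing a uniform site in each block produces $N$ independent copies of $S$. The function $\widehat\pi$ is the conditional mean, given the sample, of their empirical survival function. The uniform error of the latter exceeds $x$ with probability at most $2e^{-2Nx^2}$ (\citealt{massart1990}). By Jensen's inequality, $\E\sup_s|\widehat\pi(s)-\PP(S>s)|^2\le1/N$.

By Chebyshev's inequality, with probability at least $1-\alpha$ both $T-\E T$ and this supremum are at most $\{2/(\alpha N)\}^{1/2}$. Theorem 1 and $3\sqrt2<5$ finish the proof. \hfill$\square$

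\vspace{\baselineskip}
\noindent\textbf{Proof of Theorem 3}

We drop the index $n$. Fix $L\ge2$, and let $\A=\{0,1/L,\dots,(L-1)/L\}$ and $\epsilon=1/L$, so that $B=L^2$. For a finite measure $\lambda$ on $\A^d$, let $\Pi_\lambda$ be the law of the componentwise maximum of a Poisson process with intensity $\lambda$, an empty maximum being zero. Its distribution function is $\Pi_\lambda(a)=\exp(-\lambda\{u\not\le a\})$. Write $\lambda_{ij}=\lambda\{u_i>0,u_j>0\}$.

\emph{Step 1: reduction to Poisson maxima.} We show that, for large $n$, the rounded $G$ is within $o(1)$ of some $\Pi_\lambda$, both in $W$ and in the supremum norm, where
\begin{equation}\label{eq:deg}
\lambda_{jj}\le\ln L\quad\text{for all } j,\qquad\frac1d\sum_{i,j}\lambda_{ij}\le L^4s.
\end{equation}

In case (a), there is a measure $\Lambda$ on $[0,1]^d\setminus\{0\}$ with $G(x)=\exp(-\Lambda\{u\not\le x\})$ for $x\in(0,1]^d$ (\citealt{balkema1977}). Let $\lambda$ be its image under rounding, with the origin removed. The rounded $G$ is exactly $\Pi_\lambda$, and $\lambda_{jj}=\ln L$. The bivariate margins satisfy
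$$G_{ij}(x,x')=xx'\exp(\Lambda\{u_i>x,u_j>x'\})\ge xx'\big(1+\lambda_{ij}\ind\{x,x'<1/L\}\big).$$
Hence $\varrho_{ij}=12\iint(G_{ij}-xx')\,{\rm d}x\,{\rm d}x'\ge3L^{-4}\lambda_{ij}$, which gives \eqref{eq:deg}.

In case (b), let $\lambda$ be $m$ times the law of a rounded observation. Then $\Pi_\lambda$ is the law of the rounded maximum of a Poisson number $m'$ of observations, with $\E m'=m$. Using the same observations for both maxima bounds the distance $W$ by $\E|m'-m|/m\le m^{-1/2}$. The distribution functions differ by at most $\sup_{0\le x\le1}|e^{-mx}-(1-x)^m|\le1/m$. Standardization gives $\lambda_{jj}=m(1-L^{-1/m})\le\ln L$. For large $m$,
$$p_{ij}=m\,\E\big[F_{ij}(X_{1i},X_{1j})^{m-1}\big]\ge\lambda_{ij}\Big(1-\frac{2\ln L}m\Big)^{m-1}\ge L^{-4}\lambda_{ij}.$$
Now \eqref{eq:deg} follows from \eqref{eq:S}.

Define $\lambda'$ from $G'$ in the same way. Put $w_{ij}=\lambda_{ij}+\lambda'_{ij}$ and $w_j=\sum_iw_{ij}$. The average of the $w_j$ is at most $A:=2L^4s$.

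\emph{Step 2: interpolation.} Let $\lambda^\theta=\lambda'+\theta(\lambda-\lambda')$. Differentiating in the means of finitely many independent Poisson counts gives
$$(\Pi_\lambda-\Pi_{\lambda'})Kf=\int_0^1\!\!\int\{(\lambda-\lambda')\phi_{f,y}\}\,\Pi_{\lambda^\theta}({\rm d}y)\,{\rm d}\theta.$$
By Lemma 1, therefore,
\begin{equation}\label{eq:interp}
W(G,G')\le\frac3L+o(1)+\sup_y\frac1d\sum_j\Delta_j,\qquad
\Delta_j:=\sum_{a>y_j}\Big\|\int\ind\{u_j=a\}R_{j,u}\,(\lambda-\lambda')({\rm d}u)\Big\|_1.
\end{equation}
By \eqref{eq:deg}, always $\Delta_j\le2\ln L$.

\emph{Step 3: removing weakly dependent sites.} Fix $y$, a number $\zeta>0$ and integers $t,r\ge1$. Let
$$N_j:=\{j\}\cup\{i:w_{ij}>\zeta\}.$$
For given $j$, let $\bar u$ be $u$ with its coordinates outside $N_j$ set to zero. Let $|u|$ be the number of nonzero coordinates of $u$. We bound the change in $\Delta_j$ caused by replacing $R_{j,u}$ with $R_{j,\bar u}$.

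Since $\int|u|\ind\{u_j>0\}\,{\rm d}(\lambda+\lambda')=w_j$, the vectors with $|u|>t$ contribute at most $2w_j/t$.

For $|u|,|v|\le t$, formula \eqref{eq:inner} gives
$$\langle R_{j,u}-R_{j,\bar u},\,R_{j,v}-R_{j,\bar v}\rangle=\langle R_{j,u},R_{j,v}\rangle-\langle R_{j,\bar u},R_{j,\bar v}\rangle\le B^t\sum_{i\notin N_j}\ind\{u_i>0,v_i>0\}.$$
Indeed, the difference is at most $B^t$, and it vanishes unless $u$ and $v$ share a nonzero site outside $N_j$. Integrating in $u$ and $v$, we get for each $a>y_j$
$$\Big\|\int\ind\{u_j=a,\ |u|\le t\}(R_{j,u}-R_{j,\bar u})\,\lambda({\rm d}u)\Big\|_2^2\le B^t\sum_{i\notin N_j}\lambda_{ij}^2\le B^t\zeta w_j.$$
The same holds for $\lambda'$. The total change in $\Delta_j$ is thus at most $2w_j/t+2L(B^t\zeta w_j)^{1/2}$.

\emph{Step 4: the remaining sites.} Let $\bar\lambda$ and $\bar\lambda'$ be the projections of $\lambda$ and $\lambda'$ on $\A^{N_j}$. After the replacement, $\Delta_j$ is at most $\sum_{a\ne0}|\bar\lambda\{a\}-\bar\lambda'\{a\}|$. For nonzero $a\in\A^{N_j}$, inclusion--exclusion gives
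$$\bar\lambda\{a\}=\sum_{J\subset\{i:a_i>0\}}(-1)^{|J|}\ln\Pi_{\bar\lambda}(a-L^{-1}\ind_J).$$
Suppose $|N_j|\le r$. By \eqref{eq:deg}, both $\Pi_{\bar\lambda}$ and $\Pi_{\bar\lambda'}$ are at least $L^{-r}$ on $\A^{N_j}$. By Step 1 they differ by at most $\delta_r(G,G')+o(1)$. There are at most $L^r$ points $a$, so the sum is at most $(2L^2)^r\{\delta_r(G,G')+o(1)\}$. This tends to zero uniformly in $j$ and $y$.

If $|N_j|>r$, then $w_j\ge r\zeta$. Such sites form a fraction at most $A/(r\zeta)$, and for them we use $\Delta_j\le2\ln L$.

\emph{Step 5: conclusion.} Averaging over $j$ in \eqref{eq:interp} yields
$$\limsup_nW(G_n,G_n')\le\frac3L+\frac{2A}t+2L(B^t\zeta A)^{1/2}+\frac{2A\ln L}{r\zeta}.$$
Let $r\to\infty$, then $\zeta\to0$, then $t\to\infty$, and finally $L\to\infty$. \hfill$\square$

\vspace{\baselineskip}
\noindent\textbf{Proof of Theorem 4 (i)}

Ranks do not depend on the margins, so assume that these are uniform. Let $\widehat D$ be the empirical distribution function of the $Z_i$. Apply Hoeffding's maximal inequality to the points of the grid of mesh $1/N$ with at most $r$ coordinates less than $1$. There are at most $\{d(N+1)\}^r$ such points, and so
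$$\E\,\delta_r(\widehat D,D)\le\frac rN+\Big[\frac{\ln(2\{d(N+1)\}^r)}{2N}\Big]^{1/2}.$$
Each normalized rank is within $\delta_1(\widehat D,D)$ of the corresponding $Z_{ij}$, and $D$ is $1$-Lipschitz in each coordinate. Hence $\delta_r(\widehat C,D)\le\delta_r(\widehat D,D)+r\delta_1(\widehat D,D)$. Together with $\delta(D,C)\le\eta$, this gives $\E\,\delta(\widehat C,C)\le c\eta$ for an absolute constant $c$.

By the definition of PE,
$$\delta(\widehat C,\widetilde C)+\eta\bar\varrho(\widetilde C)\le\delta(\widehat C,C)+(s+1)\eta.$$
Therefore $\E\,\bar\varrho(\widetilde C)\le c+s+1$ and $\E\,\delta(\widetilde C,C)\le(2c+s+1)\eta$.

Theorem 3 holds for arbitrary sequences. So for all $s'\ge s$ and $x>0$ there is $x'>0$ with the following property: any two max-id copulas of a common dimension, with $\bar\varrho\le s'$ and at distance $\delta\le x'$, satisfy $W\le x$. By Markov's inequality,
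$$\E\,W(\widetilde C,C)\le x+\frac{c+s+1}{s'}+\frac{(2c+s+1)\eta}{x'}.$$
Let $\eta\to0$, and then $s'\to\infty$ and $x\to0$. \hfill$\square$

\vspace{\baselineskip}
\noindent\textbf{Proof of Theorem 4 (ii)}

For $0<\theta\le1$, the mixed model of \citet{tawn1988} is the bivariate extreme value copula
$$C_\theta(e^{-x},e^{-y})=\exp\{-x-y+\theta xy/(x+y)\}.$$
With $z=x+y$, its copula density at $(e^{-x},e^{-y})$ is
$$e^{\theta xy/z}\Big\{\Big(1-\frac{\theta x^2}{z^2}\Big)\Big(1-\frac{\theta y^2}{z^2}\Big)+\frac{2\theta xy}{z^3}\Big\}\le e^{z/4}\Big(1+\frac1{2z}\Big).$$
Under independence $z$ has density $ze^{-z}$, so the bound lies in $L^{3/2}$. The copula density tends to $1$ as $\theta\to0$. By dominated convergence, the Kullback--Leibler divergence $I_\theta$ of $C_\theta$ from independence tends to zero. Suppose $N\le c\ln d$, and fix $\theta$ with $cI_\theta\le1/12$. For $(U,V)\sim C_\theta$,
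$$\E|U-V|=\frac13-\gamma,\qquad\gamma:=2\int_0^1\{C_\theta(u,u)-u^2\}\,{\rm d}u>0.$$

Let $h=\lfloor d/2\rfloor$. For a permutation $\sigma$ of $\{1,\dots,h\}$, let $C^\sigma$ make the pairs of sites $(i,h+\sigma(i))$ independent, each with copula $C_\theta$. A remaining site is independent of the rest. This is an extreme value copula with $\bar\varrho\le2$.

At most $2^h\lceil h/2\rceil!$ permutations agree with a given one in more than $h/2$ places. For large $d$, a greedy choice therefore gives a set $\Sigma$ of permutations with $\ln|\Sigma|\ge(h\ln h)/3$, any two of which agree in at most $h/2$ places. The function $d^{-1}\sum_{i\le h}|x_i-x_{h+\sigma(i)}|$ is $1$-Lipschitz. Comparing its means shows that $W(C^\sigma,C^{\sigma'})\ge\gamma h/(2d)\ge\gamma/5$ for distinct members of $\Sigma$.

For $\sigma$ uniform on $\Sigma$, its mutual information with the sample is at most $NhI_\theta\le(h\ln d)/12$. By Fano's inequality, every decoder errs with probability at least $1/2$ for large $d$. Decoding an estimator to the nearest $C^\sigma$ shows that its maximal risk is at least $\gamma/20$. \hfill$\square$

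\vspace{\baselineskip}
\noindent\textbf{Proof of Theorem 5}

Write $M=X_1\vee\dots\vee X_m$. Since $F$ is standardized,
$$v(x):=\E\big[|\Gamma_1|\mid X_1=x\big]=\sum_jx_j^{(m-1)/m}\ge\sum_jx_j.$$
By \eqref{eq:S} and Jensen's inequality, $m\,\E\,v(X_1)^2\le ds$. Let $X_i'=X_i\ind\{v(X_i)\le16s\}$ and $M'=X_1'\vee\dots\vee X_m'$. The vectors $M$ and $M'$ differ only on the cells of deleted observations, so
$$\E\|M-M'\|\le\frac md\,\E\big[v(X_1)\ind\{v(X_1)>16s\}\big]\le\frac1{16}.$$

Fix $z$ and put $T=d\|M'-z\|$. Each $M_j$ is uniform, so $\E\|M-z\|\ge1/4$ and $\E T\ge3d/16$. Replacing $X_i'$ by zero changes $T$ by at most $\min\{v(X_i),16s\}$. The increments of the Doob martingale of $T$ are therefore bounded by $b=32s$, and their conditional variances add up to at most $V=ds$. The inequality of \citet{freedman1975} states that, under these two bounds,
$$\PP(T\le\E T-x)\le\exp\{-x^2/(2V+2bx/3)\}.$$
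Taking $x=d/16$ gives $\PP(\|M'-z\|\le1/8)\le e^{-d/(900s)}$.

If $G$ is supported on $z_1,\dots,z_N$, it follows that
$$W(G,F^m)\ge\E\min_l\|M-z_l\|\ge\frac18\big(1-Ne^{-d/(900s)}\big)-\frac1{16}.$$
\hfill$\square$

\end{document}
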